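# Maximum Consensus by Annealing Monotone Boolean Functions: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum consensus (MaxCon) asks for the largest subset of the data that one model fits within a tolerance. Recent work treats this as a search for the maximum upper zero of a monotone Boolean function, guided by influences under Bernoulli measures. The resulting algorithms come with no approximation guarantee. We determine, up to polynomial factors, what any method based on this function can achieve.

Suppose that there are $n$ points and $p$ parameters, that the residuals are quasiconvex, and that the best model discards $k$ points. The task is to find a consensus set that discards at most $m$ points, where $k\le m<n-p$. Put
$$T=\binom{m+p}{p}\Big/\binom{m-k+p}{p}.$$
We prove that $T\,n^{O(1)}$ evaluations of the Boolean function, and as much time, suffice on arbitrary data. The exponent of $n$ does not depend on $p$. We also prove that $\Omega(T)$ evaluations are necessary, even for linear regression. In particular, the number of outliers can be approximated within any factor $\alpha>1$ at cost $(\alpha/(\alpha-1))^p n^{O(1)}$. The main step shows that simulated annealing on feasible sets attains the fractional Helly bound in polynomial time, whether or not the chain mixes.

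## 1. Introduction

Robust fitting estimates a model from data that contain outliers. Given data $\{\mathbf x_i\}_{i=1}^n$, a non-empty parameter set $\Omega\subseteq\mathbb R^p$ and a tolerance $\varepsilon>0$, the MaxCon problem is
$$\max_{\theta\in\Omega,\ S\subseteq[n]}|S|\qquad\text{s.t.}\qquad r(\mathbf x_i,\theta)\le\varepsilon\quad\forall\, i\in S. \tag{1}$$
We call the problem *quasiconvex* if every set $C_i=\{\theta\in\Omega: r(\mathbf x_i,\theta)\le\varepsilon\}$ is convex. This covers linear regression, triangulation, and linearised homography and fundamental matrix estimation.

RANSAC [15] draws minimal samples until one is free of outliers, which takes about $w^{-p}$ draws at inlier rate $w$. For exact linear equations such a sample determines the model, a principle also used in decoding [22] and in approximation algorithms [5]. With noisy inliers, however, a clean minimal sample may have small consensus [11].

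Exact methods enumerate bases of LP-type problems [9, 20]. With $k$ outliers they take $(p+1)^k$ or $(k+1)^p$ steps, up to polynomial factors, and the problem is NP-hard and W[1]-hard in $p$ [8]. Removing whole bases approximates the number of outliers within a factor $p+1$ [2, 23]. For linear constraints in fixed dimension, Aronov and Har-Peled [3] obtain a factor $1+\delta$ in time $O(n(\delta^{-2}\log n)^{p+1})$. Ding [13] gives sampling algorithms for enclosing-shape problems that relax both the tolerance and the number of outliers.

### 1.1. Monotone Boolean functions and consensus maximisation

Put $f(S)=0$ if some $\theta$ fits all points of $S$, and $f(S)=1$ otherwise. We call $S$ *feasible* in the first case. The function $f$ is monotone, and its *upper zeros* are the maximal feasible sets. MaxCon asks for an upper zero of maximum size.

Suter et al. [24] introduced this view. They suggested, without proof, that the functions arising from MaxCon should be algorithmically better behaved than general monotone functions. Tennakoon et al. [25] remove points of large estimated influence and finish with a greedy *local expansion*. Zhang et al. [27], our starting point, study influences under Bernoulli($q$) measures. They compute these influences for structured data and tune $q$ by experiment.

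### 1.2. Motivation of this paper

These works leave the main question open: on arbitrary data, how good a consensus set can be found with a given number of evaluations of $f$? The answer is governed by
$$T=T(p,k,m):=\frac{\binom{m+p}{p}}{\binom{m-k+p}{p}}=\prod_{j=1}^p\frac{m+j}{m-k+j}. \tag{2}$$

Our contributions are as follows.

- We give an algorithm that uses only $f$ and finds a set discarding at most $m$ points at cost $T n^{O(1)}$, for all $m\ge k$ at once (Theorem 4.1). It needs no general position, noise model or separation between structures. A factor $2$ costs $2^pn^{O(1)}$, and a factor $1+\delta$ costs $(1+1/\delta)^pn^{O(1)}$. To our knowledge these approximation bounds are new even when the data are given explicitly.
- We show that $\Omega(T)$ evaluations are necessary (Theorem 4.3). For quantum algorithms the answer is $\sqrt T$, again up to polynomial factors (Theorem 4.4).
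- We prove that local expansion, when done by slowly raising $q$, attains the fractional Helly bound of Kalai [17] and Eckhoff [14], up to a factor $O(\sqrt p)$ in probability (Theorem 3.4 and Corollary 3.5).

The last item is the core of the paper. The lower bounds follow from a standard planting argument.

### 1.3. Notation

We identify vertices of the Boolean cube with subsets of $[n]$. A set $S$ *discards* $n-|S|$ points. The family of feasible sets is $\mathcal F=f^{-1}(0)$, and it always contains $\emptyset$. An *interval* is a family $[B,U]=\{S:B\subseteq S\subseteq U\}$. The Bernoulli measure is $\mu_q(S)=q^{|S|}(1-q)^{n-|S|}$. Relative entropy is $D(\nu\|\mu)=\sum_S\nu(S)\log(\nu(S)/\mu(S))$. Logarithms are natural unless marked, and all implied constants are absolute.

## 2. Bernoulli sampling of feasible sets

This section isolates the one geometric property that we use, and then describes the algorithms.

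### 2.1. Interval dimension

**Definition 2.1.** A monotone Boolean function has *interval dimension at most $p$* if $\mathcal F$ is a disjoint union of intervals $[B,U]$ with $|B|\le p$.

**Theorem 2.2 (Wegner [26]).** *The nerve of a finite family of convex sets in $\mathbb R^p$ is $p$-collapsible. That is, all its faces can be removed by repeating the following step: choose a face $B$ with $|B|\le p$ that lies in a unique maximal face $U$ of the current complex, and delete $[B,U]$.*

For a quasiconvex problem, $\mathcal F$ is the nerve of $C_1,\dots,C_n$, and the deleted intervals partition it. Hence $f$ has interval dimension at most $p$. Similar partitions occur in the theory of violator spaces [6].

We fix one such partition and write $[B(S),U(S)]$ for the interval containing $S$. The partition is used only in the analysis. The algorithms know neither it nor $p$.

### 2.2. Annealed local expansion

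The *$q$-update at $i$* of a feasible set first removes $i$, if present. Then, with probability $q$, it inserts $i$, provided that the result is feasible. Put
$$H=\log(4n^3),\qquad R=\lceil 4n^3H^2\rceil,\qquad \eta=H/R .$$

**Algorithm 1: Anneal$(S,q)$**, for feasible $S$ and $0<q<1$.

1. Let $h_0=\log\frac q{1-q}$, $h_t=h_0+t\eta$ and $q_t=e^{h_t}/(1+e^{h_t})$.
2. For $t=1,\dots,R$, apply to $S$ the $q_t$-update at a uniformly random point.
3. For $i=1,\dots,n$, add $i$ to $S$ if the result is feasible. Return $S$.

Step 3 is the local expansion of [25, 27]. The output is an upper zero, and the cost is at most $R+n\le 2R$ evaluations.

### 2.3. Branching Bernoulli sampling

Given $k\ge1$, put $L=k\lceil\log_2(2n)\rceil$ and $\sigma=1-2^{-1/k}$. A $\mu_\sigma$-sample avoids $k$ given points with probability exactly $1/2$.

**Algorithm 2.** Repeatedly call Visit$(\emptyset,0)$, and keep the largest set recorded so far. Each such call is a *round*. The procedure Visit$(S,\ell)$ is as follows.

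1. If $f(S)=1$, return. Otherwise record $S$.
2. If $\ell\ge1$, then with probability $1/R$ run Anneal$(S,\,1-2^{-\ell/k})$ on a copy of $S$ and record its output.
3. If $\ell<L$, do the following twice, independently: draw $S'\sim\mu_\sigma$ and call Visit$(S\cup S',\ell+1)$.

Branching in two whenever the chance of survival halves is the device of Karger and Stein [18]. See also [1].

## 3. Analysis of annealing

Throughout this section $f$ has interval dimension at most $p$, where $1\le p\le n$, and $m$ is an integer with $1\le m<n$. Proofs for this section and the next are in Appendix A.

### 3.1. A potential and the total weighted influence

Fix a reference rate $a\in(0,1)$. For $a<q<1$ and a distribution $\nu$ on $\mathcal F$, define
$$A(q)=\log\frac{1-a}{1-q},\qquad J(\nu,q)=D(\nu\|\mu_q)+p\log\frac qa .$$
With $S\sim\nu$, define also
$$b=\mathbb E|B(S)|,\qquad v=\mathbb E\big[n-|U(S)|\big],$$
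$$\xi(\nu,q)=\mathbb E\big[\,|S\setminus B(S)|-q\,|U(S)\setminus B(S)|\,\big].$$
Note that $b\le p$. The defect $\xi$ vanishes if $\nu$ is proportional to $\mu_q$ inside each interval.

Our potential is the ratio $J/A$. The first lemma shows that it bounds $v$.

**Lemma 3.1.** $\ J(\nu,q)\ge vA(q)+(p-b)\log(q/a)\ge vA(q)$.

The second lemma shows that raising $q$ does not increase the potential, apart from the defect. Write $q=e^h/(1+e^h)$, so that $dA/dh=q$.

**Lemma 3.2.** *For fixed $\nu$, the function $J$ is convex in $h$, and*
$$\frac{\partial J}{\partial h}\le \frac{qJ}{A}-\xi(\nu,q).$$

This is a statement about influences. If $\nu=\mu_q(\cdot\mid\mathcal F)$, then $\xi=0$, and Russo's formula gives
$$\frac{\partial J}{\partial h}=\frac{q(1-q)}{\mu_q(\mathcal F)}\sum_{i=1}^n \mathrm{Inf}_i^q[f]+p(1-q).$$
Here $\mathrm{Inf}^q_i[f]$ is the weighted influence of [27], the $\mu_q$-probability that flipping $i$ changes $f$. So Lemma 3.2 bounds the total weighted influence. It also extends that bound to distributions far from equilibrium, at the price $\xi$. The third lemma shows that a random update pays this price.

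**Lemma 3.3.** *A $q$-update at a fixed point does not increase $J(\cdot,q)$. If $\nu'$ is obtained from $\nu$ by a $q$-update at a uniformly random point, then*
$$J(\nu',q)\le J(\nu,q)-2\,\xi(\nu,q)^2/n^2 .$$

Using the decrease of relative entropy to analyse a chain that does not mix follows Liu et al. [19]. Comparing two sampling rates goes back to Clarkson and Shor [12], and the counting in Lemma 3.2 is related to the sampling lemma of Gärtner and Welzl [16]. The new point is that $J/A$ is almost monotone along the whole annealing schedule.

### 3.2. The guarantee

**Theorem 3.4 (Annealing).** *Suppose that $A(q)\ge1/n$ and $J(\nu,q)\le mA(q)$. If $S\sim\nu$, then Anneal$(S,q)$ discards at most $m+\frac12$ points in expectation.*

Call a feasible set $S$ *bad at rate $q$* if Anneal$(S,q)$ discards more than $m+\frac12$ points in expectation, and *good* otherwise. By Markov's inequality, annealing a good set discards at most $m$ points with probability at least $1/(2m+2)$.

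**Corollary 3.5.** *If $A(q)\ge1/n$, then*
$$\mu_q(\{S\in\mathcal F: S\text{ is bad at rate }q\})\le\Big(\frac qa\Big)^p\Big(\frac{1-q}{1-a}\Big)^m. \tag{3}$$

For comparison, suppose that every feasible set of a quasiconvex problem discards at least $m$ points, where $m+p\le n$. The theorem of Kalai and Eckhoff [14, 17] then gives the sharp bound $\mu_q(\mathcal F)\le\mathbb P[\mathrm{Bin}(m+p,q)\le p]$. For $a=p/(m+p)$, the right side of (3) is within a factor $e\sqrt p$ of this probability, by (6) below. So once feasible samples are slightly more common than is needed to force a large consensus set, annealing finds one.

If $U(S)$ could be computed, Lemma 3.1 alone would give a bound like (3). Such bounds are known for solvers that return the optimum of a sampled convex program [7]. Theorem 3.4 shows that yes/no answers are enough.

## 4. The complexity of MaxCon

### 4.1. Arbitrary data

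**Theorem 4.1 (Upper bound).** *Let $p\ge1$ and $1\le k\le m<n$. Suppose that $f$ has interval dimension at most $p$ and that some feasible set discards at most $k$ points. Then Algorithm 2 records a feasible set discarding at most $m$ points after an expected number*
$$O\big(\sqrt p\;k^2\log^2 n\cdot T(p,k,m)+mn^3\log^2n\big)$$
*of evaluations of $f$. Its expected running time is larger by at most a factor polynomial in $n$, and it uses polynomial space.*

The reason is as follows. A round reaches an optimal set with probability at least $1/(L+2)$, so the only danger is that rounds are long. By (3), a round contains only about $T$ bad sets at each depth. A much longer round must therefore contain many good sets, and annealing one of them finishes the job.

**Corollary 4.2.** *For every quasiconvex MaxCon problem in $\mathbb R^p$, each of the following can be found with probability at least $2/3$. The stated cost bounds both the evaluations of $f$ and the remaining work.*

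1. *For $\alpha>1$, a feasible set discarding at most $\alpha$ times the minimum number of points, at cost $(\alpha/(\alpha-1))^p\,n^{O(1)}$.*
2. *For $0<\delta<1$, given that the maximum consensus is at least $wn$, a feasible set of at least $1-\delta$ times the maximum size, at cost $(\delta w)^{-p}n^{O(1)}$.*
3. *Given that there are at most $k$ outliers, a maximum consensus set, at cost $\binom{k+p}{p}n^{O(1)}$.*

For linear regression with rational data, an evaluation of $f$ is a linear program. These costs are then running times, up to a polynomial in the input length. Part 2 turns RANSAC's count $w^{-p}$ into a guarantee for noisy data, at the price $\delta^{-p}n^{O(1)}$.

### 4.2. Ideal single structure

**Theorem 4.3 (Lower bound).** *Let $p\ge1$, $1\le k\le m$ and $n\ge m+p+1$. There is a distribution on linear regression problems with $n$ points and $p$ parameters, each with exactly $k$ outliers, with the following property. Any randomised algorithm that accesses the data only through $Q$ evaluations of $f$ outputs a feasible set discarding at most $m$ points with probability at most $(Q+1)/T(p,k,m)$.*

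The condition on $n$ says only that more than $p$ inliers are requested. For fixed $p$ and $m=\lfloor\alpha k\rfloor$, the value $T$ tends to $(\alpha/(\alpha-1))^p$ as $k$ grows.

Up to a factor $n+1$, the bound also holds if each query returns an upper zero containing a feasible query, or a minimal infeasible subset of an infeasible one. Such answers can be computed greedily from $f$.

Apart from padding, the hard instances are the *ideal single structures* of [27]. That paper observes that these are easy once $p+1$ inliers are known. Theorems 4.1 and 4.3 show that finding those inliers is, up to polynomial factors, as hard as any quasiconvex instance with the same $p,k,m$. Noise, overlapping structures and clustered near-optimal solutions add no further cost in this model.

### 4.3. Quantum evaluations

Quantum access to $f$ was proposed for robust fitting in [10].

**Theorem 4.4.** *Under the hypotheses of Theorem 4.1, a quantum algorithm given $p,k,m$ finds a feasible set discarding at most $m$ points, with probability at least $2/3$, using $\sqrt T\,n^{O(1)}$ queries to $f$. On the instances of Theorem 4.3, a quantum algorithm with $Q$ queries succeeds with probability at most $(2Q+1)^2/T$.*

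This statement counts queries only.

## 5. Conclusion

We have determined the worst-case cost of quasiconvex MaxCon in the Boolean function model, up to polynomial factors, for exact solutions and for every approximation ratio. Bernoulli sampling attains this cost when $q$ is raised gradually.

There are three limitations. The polynomial factors are large, and we report no experiments. The lower bound concerns access through $f$, so it neither restricts algorithms that read coordinates nor settles the overlap gap conjecture of [27]. Finally, non-convex problems such as rotation search are covered only when their interval dimension is small.

## Appendix A. Proofs of theoretical results

### A.1. The three lemmas

**Proof of Lemma 3.1.** For $S\in\mathcal F$, write $B=B(S)$ and $U=U(S)$, and set
$$\rho(S)=a^{|B|}(1-a)^{n-|U|}\,q^{|S|-|B|}(1-q)^{|U|-|S|}.$$
The $\rho$-mass of an interval of the partition is $a^{|B|}(1-a)^{n-|U|}=\mu_a([B,U])$. The intervals are disjoint, so $\rho$ has total mass at most $1$. Hence $D(\nu\|\rho)\ge0$ by Jensen's inequality. Also
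$$\log\frac{\rho(S)}{\mu_q(S)}=(n-|U|)A(q)-|B|\log\frac qa .$$
Taking expectations under $\nu$ gives
$$D(\nu\|\mu_q)=D(\nu\|\rho)+vA(q)-b\log(q/a).$$
Now add $p\log(q/a)$, and use $b\le p$ and $q>a$. ∎

**Proof of Lemma 3.2.** We have $\mu_q(S)=e^{h|S|}/(1+e^h)^n$ and $\log q=h-\log(1+e^h)$. Therefore
$$J=c+(p-\mathbb E|S|)\,h+(n-p)\log(1+e^h),$$
where $c$ does not depend on $h$. This is convex because $p\le n$.

By the definition of $\xi$, we have $\mathbb E|S|=b+q(n-v-b)+\xi$. Thus
$$\frac{\partial J}{\partial h}=nq-\mathbb E|S|+p(1-q)=qv+(1-q)(p-b)-\xi .$$
The inequality $\log x\le x-1$, used twice, gives
$$(1-q)A\le q-a\le q\log(q/a).$$
Since $p-b\ge0$, it follows that
$$\frac{\partial J}{\partial h}\le\frac qA\Big(vA+(p-b)\log\frac qa\Big)-\xi\le\frac{qJ}A-\xi .$$
The last step is Lemma 3.1. ∎

**Proof of Lemma 3.3.** Fix $i$, and group the feasible sets into blocks according to $S\setminus\{i\}$. Each block has one or two elements. The update at $i$ resamples $S$ within its block, in proportion to $\mu_q$.

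Let $\nu^i$ be the resulting law. It gives every block the same mass as $\nu$ does, and $\nu^i/\mu_q$ is constant on blocks. Together with Pinsker's inequality, this gives
$$D(\nu\|\mu_q)-D(\nu^i\|\mu_q)=D(\nu\|\nu^i)\ge2\|\nu-\nu^i\|_{\rm TV}^2. \tag{4}$$
This proves the first claim.

Let $E_i=\{S\in\mathcal F:i\in U(S)\setminus B(S)\}$ and $G_i=\{S\in E_i:i\in S\}$. Flipping $i$ keeps a member of $E_i$ in its own interval. So $E_i$ is a union of two-element blocks, and $\nu^i(G_i)=q\,\nu(E_i)$. The numbers $\xi_i=\nu(G_i)-q\,\nu(E_i)$ therefore satisfy $|\xi_i|\le\|\nu-\nu^i\|_{\rm TV}$, and their sum is $\xi$.

Finally, $\nu'=\frac1n\sum_i\nu^i$. Convexity of relative entropy, (4) and the Cauchy–Schwarz inequality give
$$D(\nu'\|\mu_q)\le D(\nu\|\mu_q)-\frac2n\sum_i\xi_i^2\le D(\nu\|\mu_q)-\frac{2\xi^2}{n^2}.\qquad∎$$

### A.2. Annealing

**Proof of Theorem 3.4.** Let $\nu_t$ be the law of the set after $t$ updates. Put $A_t=A(q_t)$ and $m_t=m+tn^3\eta^2$. For $0\le t\le R$, the hypothesis and the choice of $R$ give
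$$A_t\ge\frac1n,\qquad \eta\le\frac1{2n},\qquad m_t\le m+\frac14\le n .$$
We prove by induction that
$$J(\nu_t,q_t)\le m_tA_t. \tag{5}$$
The case $t=0$ is the hypothesis. Assume (5) for some $t<R$, and put
$$\xi=\xi(\nu_t,q_{t+1}),\qquad X=J(\nu_t,q_{t+1})-m_tA_{t+1}.$$

*Raising the rate.* By convexity, the increase of $J(\nu_t,\cdot)$ from $h_t$ to $h_{t+1}$ is at most $\eta$ times its derivative at $h_{t+1}$. Lemma 3.2 then gives
$$J(\nu_t,q_{t+1})\le m_tA_t+\eta\Big(q_{t+1}m_t+\frac{q_{t+1}X}{A_{t+1}}+|\xi|\Big).$$
As a function of $h$, $A$ has first derivative $q$ and second derivative $q(1-q)\le\frac14$. Hence $A_t+\eta q_{t+1}\le A_{t+1}+\eta^2/8$, and so
$$X\le\frac{n\eta^2}8+\eta|\xi|+\frac{\eta q_{t+1}}{A_{t+1}}X .$$
The coefficient of $X$ on the right lies in $[0,\frac12]$. Thus $X\le n\eta^2/4+2\eta|\xi|$.

*Updating.* By Lemma 3.3,
$$J(\nu_{t+1},q_{t+1})-m_tA_{t+1}\le\frac{n\eta^2}4+2\eta|\xi|-\frac{2\xi^2}{n^2}\le\frac{n\eta^2}4+\frac{n^2\eta^2}2 .$$
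The right side is at most $n^2\eta^2\le n^3\eta^2A_{t+1}$. This proves (5) for $t+1$.

*Local expansion.* From $A_0\ge1/n$ we get $1+e^{h_0}=1/(1-q_0)\ge e^{1/n}$, so $e^{h_0}\ge1/n$. Hence $e^{h_R}\ge4n^2$ and $1-q_R\le1/(4n^2)$.

Let $S^*$ be the output. Let $S'$ be the set obtained if step 3 is replaced by $q_R$-updates at $1,\dots,n$ in turn. Step 3 is the same sequence of updates with $q=1$. The two sets can therefore be coupled so that
$$\mathbb P[S'\ne S^*]\le n(1-q_R)\le\frac1{4n}.$$
By (5) and Lemma 3.3, the law $\nu'$ of $S'$ satisfies $J(\nu',q_R)\le(m+\frac14)A_R$. Lemma 3.1 then gives $\mathbb E[n-|U(S')|]\le m+\frac14$.

Since $S^*$ is an upper zero, $U(S^*)=S^*$. Therefore
$$\mathbb E[n-|S^*|]\le m+\tfrac14+n\,\mathbb P[S'\ne S^*]\le m+\tfrac12.\qquad∎$$

**Proof of Corollary 3.5.** Suppose that the bad sets have mass $\beta>0$, and let $\nu$ be $\mu_q$ conditioned on them. Then $D(\nu\|\mu_q)=\log(1/\beta)$. The conclusion of Theorem 3.4 fails for $\nu$, so
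$$\log(1/\beta)+p\log(q/a)>mA(q).$$
This rearranges to (3). ∎

### A.3. The upper bound

**Proof of Theorem 4.1.** Every $f$ has interval dimension at most $n$, and $T$ increases with $p$. So we may assume $p\le n$.

View a round as a full binary tree of depth $L$, with all samples drawn in advance. The set at a node of depth $\ell$ has law $\mu_q$, where $q=1-2^{-\ell/k}$. There are $2^\ell=(1-q)^{-k}$ such nodes. Call a node *live* if its set is feasible. By monotonicity, a completed round visits every live node. A live node of depth $\ell\ge1$ is *bad* or *good* according to its set, at the rate $q$ of that depth.

*Step 1: a round succeeds with probability at least $1/(L+2)$.* By monotonicity, there is a feasible set $I$ that discards exactly $k$ points. Let $Z_\ell$ count the nodes of depth $\ell$ whose sets lie in $I$. Given $Z_\ell$, the variable $Z_{\ell+1}$ has law $\mathrm{Bin}(2Z_\ell,\frac12)$. Hence $\mathbb EZ_L=1$ and $\mathbb EZ_L^2=1+L/2$, so
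$$\mathbb P[Z_L>0]\ge\frac{(\mathbb EZ_L)^2}{\mathbb EZ_L^2}=\frac2{L+2}.$$
Which nodes lie in $I$ depends only on the coins of points outside $I$. Given these coins, the first such leaf misses each point of $I$ with probability $2^{-L/k}\le1/(2n)$. It therefore equals $I$ with probability at least $\frac12$, in which case $I$ is recorded.

*Step 2: there are few bad nodes.* Take $a=p/(m+p)$. The sequence $s_j=j!\,e^j/j^j$ is increasing, and $s_j\le e\sqrt j$ by Stirling's bound. Thus
$$\binom{m+p}pa^p(1-a)^m=\frac{s_{m+p}}{s_ms_p}\ge\frac1{e\sqrt p}. \tag{6}$$
Also $\binom{m-k+p}pq^p(1-q)^{m-k}\le1$, since it is a binomial probability. For every $q\in(0,1)$, we obtain
$$\frac{q^p(1-q)^{m-k}}{a^p(1-a)^m}\le e\sqrt p\;T. \tag{7}$$

Consider a depth $\ell\ge1$ with rate $q$. If $(1-a)/(1-q)\ge e^{1/n}$, Corollary 3.5 bounds the expected number of bad nodes at this depth by the left side of (7). Otherwise the total number of nodes at this depth is
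$$(1-q)^{-k}\le e^{k/n}(1-a)^{-k}\le e^2\sqrt p\;T,$$
where we used (7) with $q=a$. So a round has at most $e^2\sqrt p\,LT$ bad nodes in expectation.

*Step 3: the total cost.* Stop when a set discarding at most $m$ points is first recorded. For the purpose of counting, imagine every round run to completion. The rounds are then independent and identically distributed. By Step 1, the index of the first round with a leaf equal to $I$ has mean at most $L+2$. By Step 2 and Wald's identity, the expected number of roots and bad nodes visited before stopping is at most
$$(L+2)(1+e^2\sqrt p\,LT).$$

Given the past, a visit to a good node stops the algorithm with probability at least $1/((2m+2)R)$. So the expected number of good nodes visited is at most $(2m+2)R$.

Charge each live node for testing its two children and for its own annealing, and charge each root also for its own test. Given the past, the expected charge of a live node is at most $3+2R/R=5$. The expected number of evaluations is therefore at most
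$$5(L+2)(1+e^2\sqrt p\,LT)+10(m+1)R .$$
This is the stated bound, since $L=O(k\log n)$ and $R=O(n^3\log^2n)$.

The same count bounds the number of samples and updates, each of which takes polynomial time. Only the current path, one annealing state and the best set are stored. ∎

**Proof of Corollary 4.2.** If $[n]$ is feasible, return it. Otherwise run Algorithm 2 for each parameter value $1,\dots,n-1$. Cut each run off at the stated cost, and return the largest set found. Let $k^*$ be the true number of outliers. By Theorems 2.2 and 4.1 and Markov's inequality, it suffices to bound $T(p,k^*,m)$ for a suitable $m$. If $m\ge n$, the empty set already suffices.

1. Take $m=\lfloor\alpha k^*\rfloor$. Then $m+j\ge\alpha k^*$ for $j\ge1$, so each factor in (2) is at most $\alpha/(\alpha-1)$.
2. Let $c=n-k^*\ge wn$ and take $m=k^*+\lfloor\delta c\rfloor$. Each factor in (2) is at most $1+k^*/(\delta c)\le n/(\delta c)\le1/(\delta w)$.
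3. Take $m=k^*$. Then $T=\binom{k^*+p}p\le\binom{k+p}p$. ∎

### A.4. The lower bound

**Proof of Theorem 4.3.** Let $N=m+p+1$, and let $I$ be a uniformly random subset of $[N]$ of size $N-k\ge p+1$. The residuals are $|\mathbf u_i^{\top}\theta-y_i|$. For $i>N$, take $\mathbf u_i=0$ and $y_i=0$, so that these points fit every model. For $i\le N$, take $\mathbf u_i=(1,i,\dots,i^{p-1})$, and put $y_i=0$ if $i\in I$.

Any $p$ of the vectors $\mathbf u_1,\dots,\mathbf u_N$ are independent. So any $p$ points can be fitted exactly. Moreover, each $(p+1)$-subset $W\subseteq[N]$ has a relation $\sum_{i\in W}c_i^W\mathbf u_i=0$ with all coefficients non-zero. If $W$ is feasible, then
$$\Big|\sum_{i\in W}c_i^Wy_i\Big|\le\varepsilon\sum_{i\in W}|c_i^W| .$$
For $W\not\subseteq I$, the sum on the left is a non-zero linear form in $(y_i)_{i\in[N]\setminus I}$. Choose these values so that none of the finitely many forms vanishes, and scale them until every such $W$ is infeasible. The resulting function $f_I$ satisfies
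$$f_I(S)=0\iff |S\cap[N]|\le p\ \text{ or }\ S\cap[N]\subseteq I .$$
Its maximum upper zero discards exactly $k$ points.

Define $f_0$ by $f_0(S)=0\iff|S\cap[N]|\le p$. If $f_I(S)\ne f_0(S)$, then $S\cap[N]$ has at least $p+1$ elements and lies in $I$. Hence, for every fixed $S$,
$$\mathbb P_I[f_I(S)\ne f_0(S)]\le\frac{\binom{N-k}{p+1}}{\binom N{p+1}}=\prod_{j=1}^{p+1}\frac{m-k+j}{m+j}\le\frac1T. \tag{8}$$
A correct output contains at least $N-m=p+1$ points of $[N]$, so $f_I$ and $f_0$ differ on it.

Fix the coins of the algorithm and run it on $f_0$. This determines at most $Q$ queries and one output, independently of $I$. The algorithm can succeed on $f_I$ only if $f_I$ and $f_0$ differ on one of these sets. The claim follows from (8) and a union bound. ∎

### A.5. Quantum evaluations

**Proof of Theorem 4.4.** We use Montanaro's backtracking theorem [21]. Suppose that a predicate labels the nodes of a binary tree of depth $L$ as true, false or undecided, and that only undecided nodes are expanded. If the expanded tree has $V$ nodes and contains a true node, then a quantum algorithm finds one with probability at least $2/3$, using $O(\sqrt V L^{3/2}\log L)$ evaluations of the predicate.

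*Upper bound.* As before, assume $p\le n$. Fix in advance the samples of one round, together with independent coins for $(2m+2)(L+1)$ runs of Anneal at every non-root node. This needs no queries. Label a node true if it is live and its own set, or one of its annealed sets, discards at most $m$ points. Label the other live nodes of depth less than $L$ undecided, and the rest false. Computing a label takes $n^{O(1)}$ queries.

There are fewer than $2^{L+1}$ nodes, and a good node is undecided with probability at most $e^{-(L+1)}$. By Step 2 of Appendix A.3, the expected number of undecided nodes is at most $2+e^2\sqrt p\,LT$. Hence $\mathbb EV=O(\sqrt p\,LT)$.

By Step 1, the expanded tree contains a true node with probability at least $1/(L+2)$. By Markov's inequality, with probability at least $1/(2L+4)$ it both contains a true node and has $O(\sqrt p\,L^2T)$ nodes. Run the backtracking algorithm with the corresponding budget on $O(L)$ independent rounds, and check each answer.

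*Lower bound.* We use the hybrid argument [4]. Run the algorithm on $f_0$. Let $\psi_1,\dots,\psi_Q$ be its states before the queries, and let $\psi_{Q+1}$ be its final state. Let $\Pi_I$ project onto the basis states whose query is a set on which $f_I\ne f_0$; for $\psi_{Q+1}$, use the output in place of the query.

Replacing $f_0$ by $f_I$ moves the final state by at most $2\sum_{t\le Q}\|\Pi_I\psi_t\|$. So the square root of the success probability on $f_I$ is at most
$$\|\Pi_I\psi_{Q+1}\|+2\sum_{t\le Q}\|\Pi_I\psi_t\| .$$
By (8), $\mathbb E_I\|\Pi_I\psi_t\|^2\le1/T$ for every $t$. Minkowski's inequality now bounds the mean success probability by $(2Q+1)^2/T$. ∎
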